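# A Perturbed Feasible SQCQP Algorithm with Iterates of Finite Length on Solvable Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** The perturbed feasible sequential quadratically constrained quadratic programming (SQCQP) algorithm of Tang, Jian and Zheng is modified, and its subsequential convergence is strengthened to convergence of the whole sequence. The model matrices may be any bounded positive semidefinite matrices. On every continuously differentiable convex program that has a solution, the algorithm either stops at a Fritz John point or generates a sequence of finite length converging to a solution. No Kurdyka–Łojasiewicz inequality, no bound on iterates or multipliers, and no relation between successive matrices is assumed. Finite length also holds for nonconvex problems if, near an accumulation point satisfying the Mangasarian–Fromovitz condition, the gradients are Lipschitz and a bi-Lipschitz map makes the feasible level sets convex. Under that constraint qualification, superlinear convergence is retained with exact, Lipschitz, positive semidefinite Hessians and quadratic growth.

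**Key words** SQCQP, perturbation strategy, variable metric, finite length, nested convex sets, superlinear convergence

We study the problem

$$\min_{x\in R^n} f_0(x)\quad \text{s.t. } f_i(x)\le 0,\ i\in I=\{1,\dots,m\},\tag{1}$$

with smooth data. Its feasible set is written $F$.

SQCQP methods keep a quadratic model of every constraint in the subproblem [1, 2]. Tang, Jian and Zheng [3] added a vanishing multiple of the identity to the objective matrix in Jian's feasible method [1], so that bounded positive semidefinite matrices suffice. Their global theorem states that *some* accumulation point is a KKT point. It assumes bounded iterates, a bounded sequence of subproblem multipliers, and the Mangasarian–Fromovitz constraint qualification (MFCQ).

Two general tools give convergence of the whole sequence when solutions are not isolated. The first is the Kurdyka–Łojasiewicz (KL) inequality [4]. It has been applied to the moving balls method [5] and its relatives in References [6, 7], but it fails for some smooth convex functions [8]. The second is quasi-Fejér monotonicity, which for non-scalar matrices needs a summability condition on their changes [9, 10]. Convexity alone is not a general guarantee: steepest descent with exact line search and Newton's flow can both fail to converge on smooth convex functions [11].

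In this paper we use neither tool. We modify the algorithm of Reference [3] and prove that, for arbitrary bounded positive semidefinite matrices, its iterates have finite length on every solvable $C^1$ convex program (Theorem 2). Under MFCQ and Lipschitz gradients, the same holds when the level sets near an accumulation point are convex up to a bi-Lipschitz map (Theorem 3). Example 1 shows that the unmodified algorithm lacks this property. Theorems 1 and 4 use familiar arguments and show that the conclusions of Reference [3] are kept under weaker assumptions. For general nonconvex problems we do not claim convergence of the whole sequence.

The main step is Proposition 1. It bounds the length of any path that follows nested convex sets by steps at most $\kappa$ times longer than necessary. Exact projections ($\kappa=1$) belong to the theory of self-contracted curves [12–14], from which we take the use of mean width as a potential, due to Manselli and Pucci [12]. Induction on the dimension was used for chasing nested convex bodies in Reference [15]. Reference [16] studies a different relaxation of self-contractedness, for which the length can be infinite when the relaxation is large. To our knowledge, the bound for every $\kappa$ is new.

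## 1 Algorithm

Write $g_i=\nabla f_i$, and let $E$ be the identity matrix. The following assumption is in force throughout.

**Assumption 1** The functions $f_i$, $i\in\{0\}\cup I$, are continuously differentiable. The matrices $G_i^k$ are symmetric and positive semidefinite, and $\Gamma=1+\sup_{i,k}\|G_i^k\|<\infty$.

For $x^k\in F$ and $M_k\in(0,1]$, put

$$q_i^k(d)=f_i(x^k)+g_i(x^k)^Td+\tfrac12d^T(G_i^k+M_kE)d,\qquad i\in\{0\}\cup I.$$

The direction $d^k$ solves the convex subproblem

$$\min_d\ q_0^k(d)\quad\text{s.t. } q_i^k(d)\le0,\ i\in I.\tag{2}$$

The predicted decrease is $v_k=f_0(x^k)-q_0^k(d^k)$.

**Lemma 1** Subproblem (2) has a unique solution, $M_k\|d^k\|^2\le2v_k$, and

$$g_0(x^k)^Td^k\le-v_k-\tfrac12M_k\|d^k\|^2,\qquad f_i(x^k)+g_i(x^k)^Td^k\le-\tfrac12M_k\|d^k\|^2,\quad i\in I.\tag{3}$$

**Proof** The feasible set of (2) is closed, convex and contains $0$, and $q_0^k$ is strongly convex with modulus $M_k$. This gives the first two claims. Formula (3) follows from $G_i^k\succeq0$. ∎

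**Lemma 2** If $g_0(x^k)^Th\le-D$ and $f_i(x^k)+g_i(x^k)^Th\le-D$ for all $i\in I$, then

$$D\le2v_k+\sqrt{2\Gamma v_k}\,\|h\|.\tag{4}$$

Hence $x^k$ is a Fritz John point if $v_k=0$, and so is the limit of any convergent subsequence along which $v_k\to0$.

**Proof** We may assume $D>0$. For $t=\min\{1,D/(\Gamma\|h\|^2)\}$ we have $q_i^k(th)\le-tD/2$ for $i\in I$, and $q_0^k(th)\le f_0(x^k)-tD/2$. So $v_k\ge tD/2$, which gives (4).

At a feasible point that is not a Fritz John point, Gordan's theorem gives a strict descent direction for $f_0$ and all active constraints. A small multiple $h$ of it satisfies the hypothesis with a fixed $D>0$ at all nearby points. By (4), $v_k$ is bounded away from zero there. ∎

**Algorithm B**

**Step 0** Initialization. Take $\alpha,\beta,\eta,\delta_0\in(0,1)$ and $x^0\in F$. Put $M_0=1$ and $k=0$.

**Step 1** Subproblem. Choose the matrices $G_i^k$ and solve (2). If $v_k=0$, stop.

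**Step 2** Line search. With $\bar\lambda=\min\{1,M_k/\|d^k\|\}$, let $\lambda_k$ be the largest $\lambda\in\{\bar\lambda,\bar\lambda\beta,\bar\lambda\beta^2,\dots\}$ such that

$$f_0(x^k+\lambda d^k)\le f_0(x^k)-\alpha\lambda v_k,\qquad x^k+\lambda d^k\in F.\tag{5}$$

**Step 3** Perturbation. If $v_k\le\delta_k^4$, put $M_{k+1}=\delta_k$ and $\delta_{k+1}=\eta\delta_k$. Otherwise put $M_{k+1}=1$ and $\delta_{k+1}=\delta_k$.

**Step 4** Update. Put $x^{k+1}=x^k+\lambda_kd^k$, increase $k$ by one and return to Step 1.

**Remark** By (3), the line search is finite. As in Reference [3], one convex subproblem is solved per iteration, but there are three changes. All matrices are perturbed, in the spirit of Reference [5], which replaces the norm relaxation. The bound on the step is moved into the line search. Finally, the perturbation is reset whenever the test in Step 3 fails.

**Example 1** Algorithm A of Reference [3] keeps a number $\delta$, initially $\|d^0\|$. Whenever $\|d^k\|\le\eta\delta$, it sets $M_{k+1}=\theta M_k$ and $\delta=\|d^k\|$; otherwise both are kept. We show that, for any $\theta,\eta\in(0,1)$, it can fail to converge on a convex polynomial problem.

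Let $\rho=\ln\theta/\ln(\eta/2)$, and take an even $p$ with $(p-2)\rho\ge2$. On $R^2$ let $f_0(x)=x_2^p/p$ and $f_1\equiv-1$. Take $M_0=1/4$ and $G_1^k=0$, with all weights, the relaxation parameter and the radius of the ball constraint equal to one. The direction is then $-(G_0^k+M_kE)^{-1}g_0(x^k)$ whenever this vector and $g_0(x^k)$ have norm less than one.

Let $t_k$ be the second coordinate of $x^k$, with $t_0>0$ small, and put $u_k=t_k^{p-1}$. Prescribe $d^k$ to have second coordinate $-u_k$ and norm $u_k/\sqrt{2M_k}$. Its first coordinate has modulus at least $\|d^k\|/\sqrt2$, and its sign is free. For $w=-g_0(x^k)-M_kd^k$ we have $w^Td^k=u_k^2/2$ and $\|w\|\le2u_k$. So $G_0^k=ww^T/(w^Td^k)$ is positive semidefinite, has norm at most $8$, and produces $d^k$.

For small $t_0$, induction shows that unit steps are accepted, $u_k/2\le u_{k+1}\le u_k$, and $\|d^k\|\le\|d^0\|/\sqrt\theta<1$. Since $t_{k+1}=t_k(1-t_k^{p-2})\to0$, we have $\sum t_k^{p-2}=\infty$.

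Since $\|d^{k+1}\|\ge\|d^k\|/2$, every direction has norm at least $\eta\delta/2$. Thus $\|d^k\|\ge(\eta/2)^{j+1}\|d^0\|$ when $M_k=\theta^jM_0$. It follows that $M_k=O(\|d^k\|^\rho)$, then $u_k=O(\|d^k\|^{1+\rho/2})$, and so $t_k^{p-2}=O(\|d^k\|)$. Hence $\sum\|d^k\|=\infty$.

Choose the signs so that the first coordinate of $x^k$ alternately rises above $1$ and falls below $0$. The sequence is bounded and Assumptions 1–4 of Reference [3] hold, yet it does not converge.

## 2 Global and superlinear convergence

If Algorithm B stops, the last iterate is a Fritz John point by Lemma 2. From now on the generated sequence is assumed infinite. Put

$$s_k=\|x^{k+1}-x^k\|,\qquad S=\{k:v_k\le\delta_k^4\}.$$

Along $S$, the numbers $\delta_k$ are $\delta_0,\eta\delta_0,\eta^2\delta_0,\dots$. Also $s_k\le M_k$, and $M_k<1$ exactly when $k-1\in S$. Therefore

$$R_p:=\sum_{k\ge p,\ M_k<1}M_k\to0\quad(p\to\infty).\tag{6}$$

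**Lemma 3** (i) If a subsequence of $\{x^k\}$ converges and $M_k=1$ along it, then $v_k\to0$ along it.

(ii) If $k\in S$, then $s_k\le2\delta_k/\eta$ and $s_{k+1}\le\delta_k$.

(iii) If $k-1,k\notin S$, then $f_0(x^k)-f_0(x^{k+1})\ge\frac\alpha2\delta_k^2s_k$.

**Proof** (i) Otherwise $v_k\ge\bar v>0$ along a further subsequence. By (3), $\|d^k\|$ is bounded and bounded away from zero there. Uniformly along that subsequence,

$$f_0(x^k+\lambda d^k)\le f_0(x^k)-\lambda v_k+o(\lambda),\qquad f_i(x^k+\lambda d^k)\le-\tfrac\lambda2\|d^k\|^2+o(\lambda).$$

So $\lambda_k$ is bounded away from zero there, and (5) gives $f_0(x^k)\to-\infty$. This is impossible when there is an accumulation point.

(ii) If $M_k=1$, then $s_k\le\sqrt{2v_k}\le\sqrt2\delta_k^2$. Otherwise $s_k\le M_k=\delta_k/\eta$. Also $s_{k+1}\le M_{k+1}=\delta_k$.

(iii) Here $M_k=1$ and $v_k\ge\delta_k^2\sqrt{v_k}\ge\delta_k^2\|d^k\|/2$. Apply (5). ∎

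**Theorem 1** Under Assumption 1, every accumulation point of $\{x^k\}$ is a Fritz John point of (1). It is a KKT point if MFCQ holds there.

**Proof** Let a subsequence converge to $x^*$. If $M_k=1$ infinitely often along it, use Lemmas 3(i) and 2. Otherwise $k-1\in S$ for its large indices. Then $v_{k-1}\to0$, and $x^{k-1}\to x^*$ by Lemma 3(ii), so Lemma 2 applies again. ∎

We turn to the geometric estimates, which do not involve the algorithm. Let $B$ be the closed unit ball of $R^n$. For a nonempty compact convex set $X$, let $W(X)$ be the average of $\max_{z\in X}u^Tz$ over $u\in B$. This is a multiple of the mean width, and

$$X\subset Y+\varepsilon B\ \Longrightarrow\ W(X)\le W(Y)+\varepsilon.\tag{7}$$

We call $X$ *$(\Lambda,\rho)$-long at $y$* if it contains a segment of length $2\Lambda\rho$ whose midpoint is within $\rho$ of $y$.

**Lemma 4** Let $\Lambda,\rho>0$. Let $X$ be compact, convex and not $(\Lambda,\rho)$-long at a point $y\in X$. If $\|x-y\|\le\rho/2$ and $p=\operatorname{dist}(x,X)>0$, then

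$$W(\operatorname{conv}(X\cup\{x\}))-W(X)\ge c\,p\,(p/\rho)^n,$$

where $c>0$ depends only on $n$ and $\Lambda$.

**Proof** Put the origin at the projection of $x$ onto $X$. Then $\|x\|=p\le\rho/2$, $\|y\|\le\rho/2$, and $x^Tz\le0$ on $X$. Let $r=(n+1)(\Lambda+1)\rho$ and $Z=\{z\in X:\|z\|=r\}$.

Suppose that $\bar z\in\operatorname{conv}Z$ and $\|\bar z\|\le\rho$. By Carathéodory's theorem, $\bar z$ is a convex combination $\sum_{i=0}^nt_iz_i$ with $z_i\in Z$ and $t_0\ge1/(n+1)$. Both $t_0z_0$ and $\bar z-t_0z_0$ lie in $X$, because $0\in X$. Their midpoint $\bar z/2$ is within $\rho$ of $y$, and $\|t_0z_0-\bar z/2\|\ge\Lambda\rho$. This contradicts the hypothesis.

So there is a unit vector $w$ with $w^Tz\ge\rho$ on $Z$; if $Z$ is empty, any unit vector will do. By convexity, $w^Tz\ge(\rho/r)\|z\|$ for all $z\in X$ with $\|z\|\ge r$. Consider the vectors

$$u=\frac{x}{2p}-\frac{p}{16r}(w+\xi),\qquad\|\xi\|\le\rho/r.$$

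They fill a ball of radius $p\rho/(16r^2)$ inside $B$. For $z\in X$ we have $u^Tz\le0$ if $\|z\|\ge r$, and $u^Tz\le p/8$ otherwise. On the other hand, $u^Tx\ge3p/8$. So adding $x$ increases $W$ by at least $\frac p4\big(p\rho/(16r^2)\big)^n$. ∎

The next lemma allows the sets to expand slightly, which is needed for the induction.

**Lemma 5** Let $\kappa\ge1$, let $X_0,\dots,X_N\subset R^n$ be closed and convex, and let $y_k\in X_k$ and $\varepsilon_k\ge0$. Suppose that for $k<N$,

$$X_{k+1}\subset X_k+\varepsilon_kB,\tag{8}$$

$$\ell_k:=\|y_{k+1}-y_k\|\le\kappa\big(\operatorname{dist}(y_k,X_{k+1})+\varepsilon_k\big).\tag{9}$$

Then, for a constant $C_n\ge1$ depending only on $n$ and $\kappa$,

$$\sum_{k<N}\ell_k\le C_n\Big(\max_k\operatorname{dist}(y_k,X_N)+\sum_{k<N}\varepsilon_k\Big).$$

**Proof** We use induction on $n$, the case $n=0$ being trivial. For $a\le b$ write

$$L_{ab}=\sum_{a\le k<b}\ell_k,\qquad R_{ab}=\sum_{a\le k<b}\varepsilon_k,\qquad P_{ab}=\max_{a\le k\le b}\operatorname{dist}(y_k,X_b).$$

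First intersect $X_N$ with a closed ball containing the projections of all $y_k$ onto it. Then, for $k<N$, intersect $X_k$ with $X_N+(P_{0N}+R_{kN})B$. This preserves $y_k\in X_k$, (8), (9) and $P_{0N}$. So we may assume that the sets are compact and

$$W(X_k)-W(X_N)\le P_{0N}+R_{0N}\quad\text{for all }k.\tag{10}$$

By (8), for $a\le b$ and every $y$,

$$X_b\subset X_a+R_{ab}B,\qquad \operatorname{dist}(y,X_a)\le\operatorname{dist}(y,X_b)+R_{ab}.\tag{11}$$

Put $A=4\kappa(C_{n-1}+1)$ and $\Lambda=8A+4$. Call a pair $a<b$ *good* if $L_{ab}\le A(P_{ab}+R_{ab})$.

*Claim 1. If $\rho>0$, $\rho\ge L_{ab}$ and $X_b$ is $(\Lambda,\rho)$-long at $y_b$, then $(a,b)$ is good.*

We may assume $R_{ab}\le\rho$. Choose orthonormal coordinates $z=(z',z'')\in R^{n-1}\times R$ in which the segment is $\{0\}\times[-\Lambda\rho,\Lambda\rho]$, and call $z''$ the height. For $a\le k\le b$ we have $\|y_k\|\le2\rho$. Define

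$$T_k=\{z\in X_k:\|z'\|\le3\rho+R_{kb}\}.$$

These sets are convex, $y_k\in T_k$, and $T_{k+1}\subset T_k+\varepsilon_kB$. On $T_k$ we have $\|z'\|\le4\rho$. By (11), $T_k$ contains a point of height at least $(\Lambda-1)\rho$ and one of height at most $-(\Lambda-1)\rho$.

Moving toward one of these two points gives the following *sliding property*. A point $z\in T_k$ with $|z''|\le3\rho$ can be moved inside $T_k$ to any height $t\in[-2\rho,2\rho]$, while $z'$ changes by at most

$$8|t-z''|/(\Lambda-4)=|t-z''|/A.$$

Consider the slices $X_k'=\{z':(z',y_k'')\in T_k\}$, which contain $y_k'$. Put $\varepsilon_k'=2\varepsilon_k+\ell_k/A$. We make three observations.

(a) Take a point of $T_{k+1}$ at height $y_{k+1}''$, move it by at most $\varepsilon_k$ into $T_k$, and slide it to height $y_k''$. This shows $X_{k+1}'\subset X_k'+\varepsilon_k'B$, with $B$ the unit ball of $R^{n-1}$.

(b) Sliding in $T_{k+1}$ from height $y_{k+1}''$ to height $y_k''$ gives $\operatorname{dist}(y_k,X_{k+1})\le\operatorname{dist}(y_k',X_{k+1}')+\ell_k/A$. Hence

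$$\|y_{k+1}'-y_k'\|\le\ell_k\le\kappa\big(\operatorname{dist}(y_k',X_{k+1}')+\varepsilon_k'\big)\le\kappa\big(\|y_{k+1}'-y_k'\|+\varepsilon_k'\big).$$

(c) The projection of $y_k$ onto $X_b$ is within $L_{ab}$ of $y_b$, so it lies in $T_b$ and has norm at most $2\rho$. Sliding it to height $y_b''$ gives $\operatorname{dist}(y_k',X_b')\le P_{ab}+L_{ab}/A$.

By (a) and (b), the induction hypothesis applies to the slices. Together with (b) and (c), it gives

$$L_{ab}\le\kappa(C_{n-1}+1)\big(P_{ab}+2R_{ab}+2L_{ab}/A\big)=\tfrac A4(P_{ab}+2R_{ab})+\tfrac12L_{ab}.$$

This proves Claim 1.

By (9), every pair $(b-1,b)$ is good. For $b>0$, let $a(b)$ be the smallest $a$ such that $(a,b)$ is good.

*Claim 2. If $a=a(b)>0$, then $L_{ab}\le A'\big(W(X_a)-W(X_b)+2R_{ab}\big)$, where $A'$ depends only on $n$ and $\kappa$.*

The pair $(a-1,b)$ is not good. So (9) and (11) give

$$\ell_{a-1}\le\kappa(P_{a-1,b}+R_{a-1,b})<\tfrac12L_{a-1,b}.$$

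Thus $\rho:=2L_{ab}>L_{a-1,b}$. By Claim 1 applied to $(a-1,b)$, the set $X_b$ is not $(\Lambda,\rho)$-long at $y_b$.

Note that $W(X_a)-W(X_b)+R_{ab}\ge0$ by (7) and (11). If $P_{ab}\le R_{ab}$, then $L_{ab}\le2AR_{ab}$, and the claim follows. Otherwise some $y_k$ with $a\le k\le b$ has distance at least $L_{ab}/(2A)$ from $X_b$. We have $\|y_k-y_b\|\le\rho/2$ and $\operatorname{conv}(X_b\cup\{y_k\})\subset X_a+R_{ab}B$. Lemma 4 yields

$$W(X_a)+R_{ab}-W(X_b)\ge c\,(4A)^{-n}L_{ab}/(2A).$$

This proves Claim 2.

Finally, follow the chain $N>a(N)>a(a(N))>\cdots>0$, and let $b$ be its last positive member. Summing Claim 2 and using (10) gives $L_{bN}\le3A'(P_{0N}+R_{0N})$. The pair $(0,b)$ is good, and $P_{0b}\le P_{0N}+R_{bN}$ by (11). So $L_{0b}\le A(P_{0N}+R_{0N})$. Take $C_n=A+3A'$. ∎

For nested sets, only the distance from the starting point matters.

**Proposition 1** Let $X_0\supset\cdots\supset X_N$ be closed convex sets in $R^n$. Let $y_k\in X_k$ satisfy (9) with $\kappa\ge1$ and $\varepsilon_k\ge0$. Then

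$$\sum_{k<N}\|y_{k+1}-y_k\|\le C(n,\kappa)\Big(\operatorname{dist}(y_0,X_N)+\sum_{k<N}\varepsilon_k\Big).$$

**Proof** Put the origin at the projection of $y_0$ onto $X_N$. Let $R=\sum\varepsilon_k$, and take any $r_0>\|y_0\|+2C_nR$. Put $t_0=0$. As long as possible, let $t_j$ be the first index with $\|y_{t_j}\|\ge2r_{j-1}$, and put $r_j=\|y_{t_j}\|$. Let $J$ be the last $j$ defined.

Then $\|y_k\|\le r_j$ for $k\le t_j$. Since $\ell_k\le\kappa(\|y_k\|+R)$, we also have $r_j\le5\kappa r_{j-1}$.

For $1\le j\le J$, the path from $t_{j-1}$ to $t_j$ has length at least $r_j/2$, and $C_nR\le r_j/4$. By Lemma 5, one of its points $z_j$ satisfies $\operatorname{dist}(z_j,X_{t_j})\ge r_j/(4C_n)$. For $i>j$, the set $X_{t_j}$ contains $0$ and $z_i$, and hence $(r_j/r_i)z_i$. Therefore

$$\|z_j/r_j-z_i/r_i\|\ge1/(4C_n).$$

The points $z_j/r_j$ lie in $B$, so comparing volumes gives $J\le(8C_n+1)^n$. For every $k$,

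$$\operatorname{dist}(y_k,X_N)\le\|y_k\|\le2(5\kappa)^Jr_0.$$

Apply Lemma 5 to the whole path, and let $r_0$ decrease to $\|y_0\|+2C_nR$. ∎

**Remark** We have not optimized the constant, but $C(n,4)$ must grow at least exponentially with $n$. There are exponentially many unit vectors $y_0,\dots,y_N$ with pairwise inner products at most $1/2$. With $X_k=\operatorname{conv}\{y_k,\dots,y_N\}$ they satisfy (9) for $\kappa=4$ and $\varepsilon_k=0$, and the length is at least $N$.

As a first consequence, convexity can replace the KL inequality in the abstract descent scheme of Reference [4].

**Corollary 1** Let $\varphi$ be a proper closed convex function on $R^n$ that has a minimizer, and let $a,b>0$. Any sequence in its domain satisfying

$$\varphi(z^{k+1})+a\|z^{k+1}-z^k\|^2\le\varphi(z^k),\qquad\operatorname{dist}(0,\partial\varphi(z^{k+1}))\le b\|z^{k+1}-z^k\|$$

has finite length.

**Proof** Put $l_k=\|z^{k+1}-z^k\|$. If some $l_k=0$, then $z^{k+1}$ is a minimizer and the sequence is constant afterwards. Otherwise mark the indices $k\ge1$ with $l_k\ge l_{k-1}/2$. If only finitely many are marked, $l_k$ eventually decays geometrically.

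Between consecutive marked indices $k<k'$, the length is at most $2l_k$. If $\varphi(z)\le\varphi(z^{k'})$, then

$$al_k^2\le\varphi(z^k)-\varphi(z)\le2bl_k\|z-z^k\|.$$

So this length is at most $4b/a$ times the distance from $z^k$ to $\{\varphi\le\varphi(z^{k'})\}$, and that distance is at most $\|z^{k'}-z^k\|$. Apply Proposition 1 to the marked points and their level sets, all of which contain the minimizers. ∎

We now prove the main result. Below, $C$ denotes positive constants that do not depend on the iteration indices.

**Theorem 2** Let Assumption 1 hold and let all $f_i$ be convex. Then Algorithm B either stops at a Fritz John point or generates an infinite sequence with the following properties.

(i) $f_0(x^k)$ decreases to $\inf_Ff_0$.

(ii) If (1) has a solution, then $\sum_k\|x^{k+1}-x^k\|<\infty$, and $x^k$ converges to a solution, which is a KKT point.

(iii) If (1) has no solution, then $\|x^k\|\to\infty$.

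**Proof** If $f_0(x^k)\to-\infty$, everything is clear. So let $f_0(x^k)$ decrease to a finite limit $f_\infty$. By (3), a point $\hat x=x^0+td^0$ with small $t>0$ satisfies $f_i(\hat x)\le-\tau$ for all $i\in I$ and some $\tau>0$. Thus Slater's condition holds.

The set $S$ is infinite. Otherwise $\delta_k$ would be eventually constant, and $\{x^k\}$ would converge by Lemma 3(iii). Lemma 3(i) would then give $v_k\to0$, putting all large $k$ in $S$.

Write $S=\{k_0<k_1<\cdots\}$, and put

$$y_j=x^{k_j},\qquad\rho_j=\eta^j\delta_0,\qquad L_j=\sum_{k_j\le k<k_{j+1}}s_k.$$

By Lemma 3(ii) and (iii),

$$L_j\le C\big(\rho_j+\rho_j^{-2}(f_0(y_j)-f_0(y_{j+1}))\big).\tag{12}$$

Consequently,

$$\rho_j^2\|y_j-y_0\|\le C\rho_j^2+C\sum_{i<j}\eta^{2(j-i)}\big(f_0(y_i)-f_0(y_{i+1})\big)\to0.\tag{13}$$

Let $z\in F$ with $D=f_0(y_j)-f_0(z)\ge0$. Put $H=\max\{0,f_0(\hat x)-f_\infty\}$ and

$$t=\frac{D}{D+H+\tau},\qquad h=(1-t)z+t\hat x-y_j.$$

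By convexity, $f_i(y_j)+g_i(y_j)^Th\le-t\tau$ for $i\in I$, and $g_0(y_j)^Th\le-(1-t)D+tH=-t\tau$. Since $v_{k_j}\le\rho_j^4$, Lemma 2 gives

$$t\tau\le2\rho_j^4+\sqrt{2\Gamma}\rho_j^2\big(\|z-y_j\|+t\|\hat x-y_j\|\big).$$

By (13), there is $j_0$, independent of $z$, such that for $j\ge j_0$,

$$\frac{\tau D}{2(D+H+\tau)}\le2\rho_j^4+\sqrt{2\Gamma}\rho_j^2\|z-y_j\|.\tag{14}$$

For fixed $z$, the right side tends to zero by (13). So no $z\in F$ has $f_0(z)<f_\infty$, which proves (i). Every accumulation point is then a solution, which proves (iii).

Let $X_j=\{z\in F:f_0(z)\le f_0(y_j)\}$. In (14), take for $z$ the projection of $y_j$ onto $X_{j+1}$. Then

$$f_0(y_j)-f_0(y_{j+1})\le D\le f_0(x^0)-f_\infty.$$

So (12) and (14) give, for $j\ge j_0$,

$$\|y_{j+1}-y_j\|\le L_j\le C\big(\operatorname{dist}(y_j,X_{j+1})+\rho_j\big)\le C\big(\|y_{j+1}-y_j\|+\rho_j\big).\tag{15}$$

The sets $X_j$ are closed, convex and nested, and a solution of (1) lies in all of them. Proposition 1, with $\varepsilon_j=\rho_j$, gives $\sum\|y_{j+1}-y_j\|<\infty$. By (15), $\sum L_j<\infty$. The limit is a solution by (i), and a KKT point by Slater's condition. ∎

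Condition (9) survives a bi-Lipschitz change of variables, at the cost of a larger $\kappa$. This leads to a result for nonconvex problems.

**Assumption 2** The sequence $\{x^k\}$ has an accumulation point $x^*$ near which all $g_i$ are Lipschitz. MFCQ holds there: some $w$ satisfies $g_i(x^*)^Tw<-1$ for every $i\in I$ with $f_i(x^*)=0$.

Under this assumption, $\Delta_k=f_0(x^k)-f_0(x^*)$ decreases strictly to zero.

**Lemma 6** Under Assumptions 1 and 2, there are a ball $V$ centered at $x^*$ and constants $a_0,b_0>0$ such that the following hold whenever $x^k\in V$.

(i) If $M_k=1$, then $\Delta_k-\Delta_{k+1}\ge a_0v_k$.

(ii) For $z\in F\cap V$,

$$f_0(x^k)-f_0(z)\le b_0\big(v_k+\sqrt{v_k}\,\|z-x^k\|+\omega\big),$$

where $\omega=\max_{0\le i\le m}\big[f_i(x^k)+g_i(x^k)^T(z-x^k)-f_i(z)\big]_+$.

**Proof** (i) By (3), $\|d^k\|\le2\|g_0(x^k)\|\le C$. For $\lambda$ below a fixed positive number, the Taylor remainders at $x^k+\lambda d^k$ are at most $C\lambda^2\|d^k\|^2\le\lambda\|d^k\|^2/2$. Then (3) gives (5). Hence $\lambda_k$ is bounded away from zero.

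(ii) We may assume $D=f_0(x^k)-f_0(z)>0$. Let $H\ge0$ bound $g_0^Tw$ near $x^*$, and put $t=D/(H+1)$ and $h=z-x^k+tw$. If $V$ is small, then $t\le1$ and

$$g_0(x^k)^Th\le\omega-t,\qquad f_i(x^k)+g_i(x^k)^Th\le\omega-t,\quad i\in I.$$

For constraints active at $x^*$, this follows from the choice of $w$. For the others, it holds because $t$ and $h$ are small. Lemma 2 gives

$$t-\omega\le2v_k+\sqrt{2\Gamma v_k}\,\big(\|z-x^k\|+t\|w\|\big).$$

It remains to use $\sqrt{2\Gamma v_k}\,t\|w\|\le t/2+\Gamma\|w\|^2v_k$. ∎

**Assumption 3** There are a compact neighborhood $U$ of $x^*$ and a bi-Lipschitz embedding $\Psi:U\to R^\nu$ such that $\Psi(\{x\in F\cap U:f_0(x)\le t\})$ is convex for every $t$.

This holds for a quasiconvex objective on a convex feasible set. It also holds for problems that become convex under a local $C^1$ diffeomorphism.

**Theorem 3** Under Assumptions 1–3, $\sum_k\|x^{k+1}-x^k\|<\infty$, and the whole sequence converges to the KKT point $x^*$.

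**Proof** Let $V'\subset U$ be a ball centered at $x^*$ with at most half the radius of $V$. There is $b_1>0$ such that

$$f_0(x^k)-f_0(z)\le b_1\big(v_k+\|z-x^k\|^2\big)\qquad(x^k\in V',\ z\in F\cap U).\tag{16}$$

For $z\in V$, this is Lemma 6(ii) with $\omega\le C\|z-x^k\|^2$. For $z\notin V$, it holds because $f_0$ is bounded on $U$.

Suppose that $x^p,\dots,x^N\in V'$. We shall prove

$$\sum_{k=p}^Ns_k\le C\big(\|x^p-x^*\|+\sqrt{\Delta_p}+R_p\big),\tag{17}$$

with $C$ independent of $p$ and $N$. By (6), a suitable $p$ makes the right side arbitrarily small. Induction on $N$ then shows that the sequence never leaves $V'$ after $p$, and the theorem follows from (17) and Theorem 1.

The steps with $M_k<1$ contribute at most $R_p$. For the others, put $\sigma_k=\sqrt{v_k}$. Then $s_k\le\sqrt2\sigma_k$ and $a_0\sigma_k^2\le\Delta_k-\Delta_{k+1}\le\Delta_p$. In particular, $s_N$ obeys the bound in (17).

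List the indices $k\in[p,N)$ with $M_k=1$ in increasing order. Put $Q=2b_1/a_0$ and fix an integer $T\ge4Q+1$. Starting at the first entry, move through the list as follows, until fewer than $T$ entries remain. At the current entry $k$, consider the $T$ entries beginning with $k$.

- If their values $\sigma^2$ sum to at least $Q\sigma_k^2$, pass all $T$ entries. Call this a *long move*.
- Otherwise one of them, $k'>k$, has $\sigma_{k'}\le\sigma_k/2$. Move to $k'$, and call this a *short move*. The values $\sigma$ passed sum to at most $\sqrt{TQ}\,\sigma_k$.

In a run of short moves beginning at $k$, the values $\sigma$ passed therefore sum to at most $2\sqrt{TQ}\,\sigma_k$.

A *block* consists of the entries passed by one long move and by the run of short moves following it. The entries outside the blocks form one initial run and fewer than $T$ final entries. They contribute at most $C\sqrt{\Delta_p}$. If there are no blocks, (17) is proved.

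Otherwise let the blocks begin at iterations $p_0<\cdots<p_{J-1}$, and let $p_J\le N$ be the iteration after the last entry of the last block. Let $\Sigma_j$ be the sum of $\sigma^2$ over block $j$. Then $v_{p_j}\le\Sigma_j/Q$, and the sum of $\sigma$ over the block is at most $(\sqrt T+2\sqrt{TQ})\sqrt{\Sigma_j}$. So the length $L_j$ of the path from $p_j$ to $p_{j+1}$ satisfies

$$L_j\le C\sqrt{\Sigma_j}+\varepsilon_j,\qquad\sum_j\varepsilon_j\le R_p,$$

where $\varepsilon_j$ is the total length of its steps with $M_k<1$.

If $z\in F\cap U$ and $f_0(z)\le f_0(x^{p_{j+1}})$, then (16) gives

$$a_0\Sigma_j\le b_1\big(\Sigma_j/Q+\|z-x^{p_j}\|^2\big),$$

that is, $\Sigma_j\le Q\|z-x^{p_j}\|^2$. Put $y_j=\Psi(x^{p_j})$ and $X_j=\Psi(\{z\in F\cap U:f_0(z)\le f_0(x^{p_j})\})$. Since $\Psi$ is bi-Lipschitz,

$$C^{-1}\|y_{j+1}-y_j\|\le L_j\le C\operatorname{dist}(y_j,X_{j+1})+\varepsilon_j\le C\|y_{j+1}-y_j\|+\varepsilon_j.$$

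The sets $X_j$ are compact, convex and nested, and they contain $\Psi(x^*)$. Proposition 1 gives $\sum L_j\le C(\|x^{p_0}-x^*\|+R_p)$. Finally, $\|x^{p_0}-x^p\|\le C\sqrt{\Delta_p}+R_p$, and (17) follows. ∎

It remains to show that resetting the perturbation does not prevent fast local convergence.

**Assumption 4** (i) The Hessians $\nabla^2f_i$ exist and are Lipschitz near $x^*$. For all large $k$, the matrices $\nabla^2f_i(x^k)$ are positive semidefinite and are used as $G_i^k$.

(ii) With $X^*=\{x\in F:f_0(x)=f_0(x^*)\}$, there is $\mu>0$ such that $f_0(x)-f_0(x^*)\ge\mu\operatorname{dist}(x,X^*)^2$ for all $x\in F$ near $x^*$.

At a KKT point, Assumption 5 of Reference [3] implies this assumption, since it makes the Hessian of the Lagrangian positive definite. Here the objective Hessian may be singular and $x^*$ need not be isolated. Superlinear convergence of SQCQP under quadratic growth at an isolated solution is due to Anitescu [2].

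**Theorem 4** Under Assumptions 1, 2 and 4, $x^k\to x^*$, $\lambda_k=1$ for all large $k$, and $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$.

**Proof** Let $\bar x^k$ be a point of $X^*$ nearest to $x^k$, and put $e_k=\|x^k-\bar x^k\|$. For large $k$ with $x^k$ near $x^*$, apply Lemma 6(ii) with $z=\bar x^k$. Assumption 4(i) gives $\omega\le Ce_k^3$. Together with Assumption 4(ii), this yields

$$\mu e_k^2\le\Delta_k\le Cv_k.\tag{18}$$

If also $M_k=1$, then Lemma 6(i) and (18) give $s_k\le\sqrt{2v_k}\le C(\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}})$. So (17) holds for large $p$ in a small ball about $x^*$, and $x^k\to x^*$ as before. By Lemma 3(i), $S$ is infinite.

Let $k$ be large with $k-1\in S$. Then $M_k=\delta_{k-1}$ is small, and (18) gives $\mu e_k^2\le\Delta_{k-1}\le CM_k^4$. By Taylor's formula, there is $c_0>0$ such that for $\|d\|\le c_0M_k$ and $i\in\{0\}\cup I$,

$$f_i(x^k+d)+\tfrac14M_k\|d\|^2\le q_i^k(d)\le f_i(x^k+d)+M_k\|d\|^2.\tag{19}$$

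Put $\hat d=\bar x^k-x^k+4M_ke_k^2w$. Then $\|\hat d\|\le2e_k$, and $f_i(x^k+\hat d)\le-4M_ke_k^2$ for $i\in I$. By (19), $\hat d$ is feasible for (2), and $q_0^k(\hat d)\le f_0(x^*)+CM_ke_k^2$.

Every $d$ on the segment from $\hat d$ to $d^k$ is feasible for (2) and has $q_0^k(d)\le q_0^k(\hat d)$. If also $\|d\|\le c_0M_k$, then (19) gives $x^k+d\in F$ and

$$\big(f_0(x^k+d)-f_0(x^*)\big)+\tfrac14M_k\|d\|^2\le CM_ke_k^2.\tag{20}$$

The first term is nonnegative, so $\|d\|\le Ce_k<c_0M_k$. Thus the segment cannot reach the sphere of radius $c_0M_k$, and (19) and (20) hold at $d^k$. In particular, $\|d^k\|\le M_k$, and (5) holds with $\lambda=1$. We obtain

$$\lambda_k=1,\qquad s_k\le Ce_k,\qquad v_k\le\Delta_k,\qquad\Delta_{k+1}\le CM_ke_k^2\le C\delta_{k-1}^5.\tag{21}$$

By (21) and Lemma 6(i), $v_j\le C\Delta_j$ for all large $j$. So if $k-1\in S$ is large and $j\in\{k+1,k+2\}$, then

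$$v_j\le C\delta_{k-1}^5\le(\eta^3\delta_{k-1})^4\le\delta_j^4.$$

Adding $2$ or $3$ to a large member of $S$ therefore gives another member. Hence $S$ contains all large integers.

It follows that $M_k\to0$ and that (21) holds for all large $k$. Thus $e_{k+1}\le C\sqrt{M_k}\,e_k=o(e_k)$, and

$$\|x^{k+1}-x^*\|\le C\sum_{j>k}e_j=O(e_{k+1})=o(\|x^k-x^*\|).\qquad∎$$
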